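\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax PAC Off-Policy Prediction\\ with an Unknown Behavior Policy at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study prediction intervals for the reward of a target policy whose miscoverage, given the logged data, is at most $\epsilon$ with probability $1-\delta$. Wan, Li and Wu constructed such intervals for contextual bandits with a known, fixed behavior policy and bounded importance weights. We obtain the same finite-sample guarantee when the behavior policy is an unknown member of an arbitrary class of size $N$, may adapt to past data, and acts over any number of steps. Validity requires no overlap and no model of rewards or transitions. If the cumulative weights are at most $B$, the excess coverage from $n$ episodes is of order at most $\sqrt{B\epsilon\log(1/\delta)/n}+B\log N/n$, with no factor depending on the horizon. We prove a matching lower bound, and we also determine the minimax rate when the weights have only a finite moment.
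\end{abstract}

\section{Introduction}\label{sec1}

A treatment plan or a recommendation rule must often be judged from records produced by a different rule. When individual outcomes matter, one wants an interval that contains the reward of the new policy. The interval is calibrated once and then used many times, so its miscoverage $L$ conditional on the records is the relevant risk. A probably approximately correct (PAC) interval satisfies $\Pb[L\le\epsilon]\ge1-\delta$ \citep{vovk2013}. It is useful only if the excess coverage $\epsilon-L$ is small.

\citet{wan2025} address both requirements for contextual bandits by rejection sampling. Suppose that the data are i.i.d., the behavior policy is known, and the importance weights are at most $B$. Their Theorem 1 gives PAC validity. Their Theorem 3 gives $\Pb[\epsilon-\Delta<L\le\epsilon]>1-\delta-C/\sqrt n$, where $C$ grows like $B/\Delta$. If the behavior policy is only known to lie in a class of size $N$, all of whose members have weights at most $B$, their Theorem 7 gives the weaker guarantee
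\begin{equation}\label{old}
L\le\epsilon+O\big(B\sqrt{\log N/n}\big).
\end{equation}
They leave open how to use the data more fully and how to treat sequential decisions.

We show that the policy need not be known, fixed, or limited to one decision, and we find the exact order of the cost of not knowing it. There are two contributions.

(i) On the methodological side, we introduce Defensive Off-Policy Prediction (DOPP). It forecasts the logged actions by a Bayesian mixture. It then applies a closed-form correction, after which averages behave almost as if the forecast itself had logged the data. The resulting interval is $(\epsilon,\delta)$-PAC at every sample size and horizon, with no overlap assumption (Theorem~\ref{thm-valid}).

(ii) On the theoretical side, suppose that the cumulative weights of the true behavior policy are at most $B$ and that the scores are continuous. Then, with probability at least $1-2\delta$,
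\begin{equation}\label{new}
0\le\epsilon-L\le C\left(\sqrt{\frac{B\epsilon\log(3/\delta)}n}+\frac{B\log(3N/\delta)}n\right)
\end{equation}
for an absolute constant $C$ (Theorem~\ref{thm-tight}). The term $\sqrt{\log N/n}$ of \eqref{old} is replaced by its square, and it no longer affects validity. The bound is minimax in $n,B,\epsilon,\delta$ and $N$ jointly (Theorem~\ref{thm-lower} and Corollary~\ref{cor-minimax}). In particular, the root-$n$ accuracy available for a known policy extends to all classes of size $N$ if and only if $\log N=O(\sqrt n)$.

Section~\ref{sec2} sets up the problem, and Section~\ref{sec3} gives the algorithm and the results. Section~\ref{sec4} discusses earlier work and the origin of the tools we use. Section~\ref{sec5} concludes. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec2}

An episode of horizon $H$ is a sequence $(S_1,A_1,\dots,S_H,A_H,R)$ of states and actions, followed by a real reward such as the total return. Each state includes the earlier part of the episode, so no Markov property is imposed. The environment consists of the law of $S_1$, the laws of $S_{h+1}$ given $(S_h,A_h)$, and the law of $R$ given $(S_H,A_H)$. It is unknown and arbitrary. A policy assigns to each state a density on the actions with respect to a fixed $\sigma$-finite measure $\drm a$, so actions may be discrete or continuous. Contextual bandits are the case $H=1$. We write $P_e$ and $E_e$ for the law and expectation of an episode under the known target policy $\pi_e$.

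The logged episodes arise one after another from the same environment under a behavior policy $\pi_b$, which may depend on all earlier episodes. We are given $N$ candidates $\Pi=\{\pi_1,\dots,\pi_N\}$ of the same kind, and we assume that
\[
\pi_b\in\Pi .
\]
A candidate may, for example, be a learning algorithm with particular hyperparameters. A known behavior policy corresponds to $N=1$. Corollary~\ref{cor-net} treats infinite classes.

An initial part of the log may be used to fit functions $\hat q_{\rm lo}$ and $\hat q_{\rm up}$ by any method. We condition on that part throughout. As in \citet{romano2019} and \citet{wan2025}, put
\[
\hat C_\tau(s)=[\hat q_{\rm lo}(s)-\tau,\ \hat q_{\rm up}(s)+\tau],\qquad
T=\max\{\hat q_{\rm lo}(S_1)-R,\ R-\hat q_{\rm up}(S_1)\}.
\]
The miscoverage of $\hat C_\tau$ is $L(\tau)=P_e(T>\tau)$, and $L(\infty)=0$. A \emph{threshold rule} maps the remaining episodes, with possible extra randomness, to a value $\hat\tau\in[-\infty,\infty]$. It is \emph{$(\epsilon,\delta)$-PAC}, for $\epsilon,\delta\in(0,1)$, if $\Pb[L(\hat\tau)\le\epsilon]\ge1-\delta$.

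We index the remaining episodes by $t=1,\dots,2n$. Let $\Fs_t$ contain everything observed or drawn up to the end of episode $t$. Let $P_t$ and $E_t$ be the law and expectation of episode $t$ given $\Fs_{t-1}$. The unknown cumulative weights are
\[
w_{t,h}=\prod_{i\le h}\frac{\pi_e(A_i\mid S_i)}{\pi_b(A_i\mid S_i,\Fs_{t-1})}\in[0,\infty].
\]
Given $\Fs_{t-1}$, quantities like these are functions of one episode, and we may integrate them under any policy. We omit $t$ and the conditioning arguments when they are clear.

\section{DOPP Algorithm}\label{sec3}

An estimate $\hat\pi$ of $\pi_b$ can have error of order $\sqrt{\log N/n}$, and importance weighting with $\hat\pi$ can inherit that error. However, the weights $\pi_e/\hat\pi$ would be exactly right for data logged by $\hat\pi$. We first show how to estimate expectations \emph{under $\hat\pi$} from data logged by $\pi_b$. We then build the interval and prove its optimality.

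\subsection{Correction Procedure}

Consider a block of $n$ consecutive episodes. Before each action, let $\hat\pi$ be the mixture of the candidates under the current posterior. The prior is uniform, and the posterior weight of $\pi_j$ is proportional to the product of the densities it assigned to all earlier actions in the block, including those of the current episode. If all these products vanish, use equal weights. Given $\Fs_{t-1}$, this defines a policy for episode $t$. Let $\hat P_t$ and $\hat E_t$ denote the law and expectation of an episode run with that policy in the true environment.

Let $X_t\in[0,1]$ be a known function of episode $t$ and the past. Fix $\theta\in(0,1/300]$. For $\sigma=\pm1$, $\ell\ge0$ and $x\in[0,1]$, define
\[
\phi(\ell)=\frac{1-\ell}{1+\ell},\qquad
\psi_\sigma(\ell,x)=2\sigma\phi(\ell)x-\big(\phi(\ell)^2+72\theta\big)x^2 .
\]
We keep two tables $(K_{j,\sigma})_{j\le N,\,\sigma=\pm1}$, one for odd steps $h$ and one for even steps. Their entries start at $1$ and carry over between episodes. Each episode starts with $\ell_{j,0}=1$.

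At step $h$, after seeing $S_h$, put $\ell_{j,h}(a)=\ell_{j,h-1}\pi_j(a)/\hat\pi(a)$ for each $a$ with $\hat\pi(a)>0$. Using the table for the parity of $h$, compute
\begin{equation}\label{def-m}
m_h(a)=\operatorname{clip}_{[0,1]}\left(\frac{\sum_{j,\sigma}K_{j,\sigma}\,\sigma\,\phi(\ell_{j,h}(a))}{\sum_{j,\sigma}K_{j,\sigma}\big(\phi(\ell_{j,h}(a))^2+72\theta\big)}\right),\qquad
\bar m_h=\int m_h(a)\hat\pi(a)\,\drm a .
\end{equation}
A function of $a$ written without its argument is evaluated at $A_h$. At the end of the episode, set $\bar m_{H+1}=X_t$. As soon as $\bar m_{h+1}$ is available, update the table used at step $h$ by
\begin{equation}\label{update}
K_{j,\sigma}\leftarrow K_{j,\sigma}\exp\left\{\tfrac1{10}\big[\psi_\sigma(\ell_{j,h},\bar m_{h+1})-\psi_\sigma(\ell_{j,h},m_h)\big]\right\}.
\end{equation}
For $h<H$, the value $\bar m_{h+1}$ comes from the other table. Thus the recursion is not circular, and each table is updated before its next use. The corrected observation is
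\[
U_t=X_t-\sum_{h=1}^H(m_h-\bar m_h).
\]
The following proposition is the main technical result (proof in Appendix~\ref{pf-pro}).

\begin{pro}\label{pro}
For each $\sigma=\pm1$ and $z>0$, with probability at least $1-3e^{-z}$ conditionally on the past of the block,
\[
\sigma\sum_t\big(\hat E_tX_t-U_t\big)\le88\,\theta\sum_tX_t^2+54\log(2N)+\frac{3z}\theta .
\]
\end{pro}

To see the idea, take $H=1$ and let $\mu$ be the regression function of $X_t$ on the state and action. Then $E_tU_t-\hat E_tX_t=E_t\int(\pi_b-\hat\pi)(\mu-m_1)\,\drm a$. We cannot learn $\mu$, since it is arbitrary. It is enough that $\mu-m_1$ be nearly orthogonal, on average over time, to the $N$ directions $\pi_j-\hat\pi$, and \eqref{def-m} enforces this. Applying that argument separately to each step would cost a factor $H$. We avoid it with a concave potential that telescopes along the episode (Lemma~\ref{lem-concave}).

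\subsection{DOPP with Unknown $\pi_b$}

The algorithm has two tuning parameters, $B\ge1$ and $\lambda\in(0,1/(300B)]$. Put $\theta=\lambda B$. Split the episodes into the blocks $t\le n$ and $t>n$, and restart the forecast $\hat\pi$ in each block.

{\bf (1) Compute weights.} In each episode, start from $u_0=1$ and $k_0=0$. Set $u_h(a)=u_{h-1}\pi_e(a)/\hat\pi(a)$ if $\hat\pi(a)>0$, this value is at most $2B$, and $k_{h-1}\le B$. Otherwise set $u_h(a)=0$. Record the discarded mass in
\[
k_h=k_{h-1}+u_{h-1}-\int u_h(a)\hat\pi(a)\,\drm a .
\]

{\bf (2) Sample a grid.} For each $t\le n$, use a fresh uniform variable to put the score $T_t$ into a set $\mathcal G$ with probability $\lambda u_{t,H}$.

{\bf (3) Certify a threshold.} For each $\tau\in\mathcal G$, run a separate correction procedure on the second block with
\[
X_t=\frac{u_{t,H}\one\{T_t>\tau\}+k_{t,H}}{5B}.
\]
This counts discarded mass as miscoverage, and Lemma~\ref{lem-weights} shows that $X_t\in[0,1]$. Compute
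\begin{equation}\label{def-Lbar}
\bar L(\tau)=\frac{5B}n\left[\sum_{t>n}\big(U_t+88\theta X_t^2\big)+54\log(2N)+\frac{3\log(3/\delta)}\theta\right].
\end{equation}
Let $\hat\tau$ be the smallest $\tau\in\mathcal G$ such that $\bar L(\tau')\le\epsilon$ for all $\tau'\in\mathcal G$ with $\tau'\ge\tau$. If there is none, let $\hat\tau=\infty$. Return $\hat C_{\hat\tau}$.

\begin{thm}\label{thm-valid}
For every environment, horizon and sample size, every $\pi_b\in\Pi$, and every admissible $(B,\lambda)$, DOPP satisfies $\Pb[L(\hat\tau)\le\epsilon]\ge1-\delta$.
\end{thm}

The proof is in Appendix~\ref{pf-valid}. The parameter $B$ need not bound any weight, and the target may take actions that the behavior policy never takes. Overlap matters only for the tightness of the interval.

To describe the tightness, let $\tau^*=\min\{\tau:L(\tau)\le\epsilon\}$. Let $\kappa\ge0$ and $v>0$ be constants such that, almost surely for all $t$,
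\begin{equation}\label{def-kv}
P_e\Big(\max_hw_{t,h}>B\Big)\le\kappa,\qquad
E_t\big[\min(w_{t,H},B)^2\,\one\{T_t>\tau^*\}\big]\le v .
\end{equation}
These conditions involve only the true behavior policy. One can always take $v=B\epsilon$, because $E_t[w_{t,H}\one\{T_t>\tau^*\}]\le\epsilon$. If the weights are at most $B$, one can take $\kappa=0$.

\begin{thm}\label{thm-tight}
Suppose that $L$ is continuous, and put
\[
r=\lambda v+\frac{\log(3/\delta)}{\lambda n}+\frac{B\log(2N)}n+\kappa .
\]
There is an absolute constant $C$ such that, for all $z>0$, DOPP satisfies
\[
\Pb\left[L(\hat\tau)<\epsilon-C\Big(r+\frac z{\lambda n}\Big)\right]\le e^{-z}.
\]
In particular, if $\lambda=\min\{1/(300B),\sqrt{\log(3/\delta)/(nv)}\}$, then with probability at least $1-\delta$,
\begin{equation}\label{window}
\epsilon-L(\hat\tau)\le C'\left(\sqrt{\frac{v\log(3/\delta)}n}+\frac{B\log(3N/\delta)}n+\kappa\right),
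\end{equation}
where $C'$ is absolute.
\end{thm}

The proof is in Appendix~\ref{pf-tight}. With Theorem~\ref{thm-valid}, this gives \eqref{new}. The cumulative weights may of course grow with $H$, but the horizon enters in no other way. The leading term of \eqref{window} depends on the second moment $v$, which can be far below $B\epsilon$.

For a direct comparison with Theorem 3 of \citet{wan2025}, fix $B,\epsilon,\delta$, take $v=B\epsilon$, and suppose that $\kappa=0$ and $\log N=O(\sqrt n)$. Then there are constants $c,C>0$ such that
\[
\Pb[\epsilon-\Delta<L(\hat\tau)\le\epsilon]\ge1-\delta-Ce^{-c\sqrt n\Delta}\qquad\text{for all }\Delta>0 .
\]
Their remainder, for a known policy, is of order $1/(\sqrt n\Delta)$.

Infinite classes are handled by covering (proof in Appendix~\ref{pf-net}).

\begin{cor}\label{cor-net}
Suppose only that $e^{-\zeta}\pi_j\le\pi_b\le e^{\zeta}\pi_j$ everywhere, for some $j$ and a known $\zeta\ge0$. Then Theorems~\ref{thm-valid} and~\ref{thm-tight} hold when $N$ is replaced by $Ne^{nH^2\zeta}$ in \eqref{def-Lbar} and in the bounds.
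\end{cor}

For example, consider a family whose log-densities are uniformly Lipschitz in a parameter from the unit ball of $\Rb^d$. Taking $\zeta=1/(nH^2)$ gives exact PAC validity at a cost of order $Bd\log(2nH)/n$.

\subsection{Optimality}

We now bound the excess coverage of every valid threshold rule from below (proof in Appendix~\ref{pf-lower}). The hard instances are contextual bandits with i.i.d.\ data.

\begin{thm}\label{thm-lower}
Let $0<q\le\epsilon<1/2$, $\delta\le1/8$, $B\ge2$ and $n,N\ge1$, and take the score $T=|R|$. There are a context law, a target policy on two actions, and a class $\Pi$ of $N$ fixed policies with the following properties.

Every member of $\Pi$ has weights at most $B$ and agrees with $\pi_e$ outside a set of contexts of probability $2q$. If a threshold rule based on $n$ observations is $(\epsilon,\delta)$-PAC for all $\pi_b\in\Pi$ and all continuous reward laws, then for one such pair
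\[
\Pb\left[\epsilon-L(\hat\tau)\ge\frac1{88}\min\Big\{q,\ \sqrt{\frac{Bq\log(1/\delta)}n}+\frac{B\log N}n\Big\}\right]\ge\frac12 .
\]
\end{thm}

Fix $n,N,H,\epsilon,\delta$ and an overlap condition. Call $x$ attainable if, for every target policy, score and class of size $N$ on any spaces, some threshold rule based on $2n$ episodes satisfies
\[
\Pb[L(\hat\tau)>\epsilon]\le\delta\quad\text{and}\quad\Pb[L(\hat\tau)<\epsilon-x]\le\delta
\]
whenever $\pi_b\in\Pi$, $L$ is continuous, and the overlap condition holds. The minimax excess coverage $\mathcal E$ is the infimum of the attainable $x$.

\begin{cor}\label{cor-minimax}
Let $\epsilon<1/2$, $\delta\le1/8$ and $H\ge1$.

(i) Under the condition $\max_{t,h}w_{t,h}\le B$, where $B\ge2$, we have, up to absolute constants,
\[
\mathcal E\asymp\min\Big\{\epsilon,\ \sqrt{\frac{B\epsilon\log(1/\delta)}n}+\frac{B\log N}n\Big\}.
\]

(ii) Let $p>1$, $M>1$ and $\log(2N)\le n$. Under the condition $\max_tE_e[w_{t,H}^{p-1}]\le M$, we have, up to constants depending only on $\epsilon,\delta,p,M$,
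\[
\mathcal E\asymp\frac1{\sqrt n}+\Big(\frac{\log(2N)}n\Big)^{1-1/p}.
\]
\end{cor}

The proof is in Appendix~\ref{pf-minimax}. The condition in (ii) says that $P_e\ll P_t$ and that the weight has $p$-th moment at most $M$ under $P_t$. For a known policy, every $p\ge2$ gives the same rate. For an unknown policy, higher moments keep reducing the cost of the class, from $\sqrt{\log N/n}$ at $p=2$ towards $\log N/n$.

\section{Related Work}\label{sec4}

{\bf Conformal prediction.}
Off-policy intervals with marginal coverage were developed by \citet{taufiq2022}, and for sequential problems by \citet{zhang2023} and \citet{foffano2023}. The PAC method of \citet{wan2025} builds on the rejection sampling of \citet{park2022}. For a known likelihood ratio, \citet{pournaderi2026} proves two-sided PAC bounds with exponential tails and second-moment scaling, together with a root-$n$ lower bound. We therefore claim no new rate for $N=1$. His treatment of estimated ratios, like \eqref{old}, pays the estimation error at first order. \citet{qiu2023} and \citet{yang2024} obtain asymptotic validity by doubly robust calibration. They also show that informative finite-sample guarantees are impossible when the shift and the outcome law are both unrestricted, so some assumption such as $\pi_b\in\Pi$ is needed.

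{\bf Off-policy evaluation.}
With known propensities, \citet{waudby2024} give distribution bands under adaptive logging and unbounded weights. \citet{bourigault2026} show that, in quantile certification, a search over \emph{target} policies costs a logarithm in the leading term. Our result shows that uncertainty about the \emph{behavior} policy is cheaper.

It is known in point estimation that the error of a single nuisance model can enter squared. \citet{wang2024} prove this for a sparse logistic propensity with arbitrary outcome regressions. \citet{gu2026} prove it for generic classes, starting from the partial linear model, by balancing against the directions in which the fit may be wrong. These are the closest precedents for the term $\log N/n$, and our correction follows the same balancing principle. They treat one decision and i.i.d.\ data, and their confidence statements are asymptotic. To our knowledge, the horizon-free inequality of Proposition~\ref{pro} and the rates of Corollary~\ref{cor-minimax} for an unknown policy are new.

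{\bf Online learning and other tools.}
The rule \eqref{def-m} is a form of defensive forecasting \citep{vovk2005}, with a separate loss for each expert as in \citet{chernov2009}. Making residuals orthogonal to a class of propensity ratios is the idea behind the universal adaptability of \citet{kim2022}. The two tables are the standard device for delayed feedback \citep{weinberger2002}, and the control variates have the form used by \citet{jiang2016}. Proving a martingale inequality through a concave function is Burkholder's method \citep{burkholder1984}. Lemma~\ref{lem-forecast}(a) is a standard bound for Bayesian mixtures. The selection in step (3) follows \citet{bates2021}. Our lower bound perturbs the propensity and the outcome law together, as in \citet{robins2009}.

\section{Conclusion}\label{sec5}

Exact PAC off-policy prediction remains possible when the behavior policy is an unknown, possibly adaptive member of a given class. Under bounded cumulative weights, the minimax cost of not knowing it is of order $B\log N/n$ at every horizon.

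The results are theoretical, and we report no experiments. The constants in \eqref{def-Lbar} are explicit but large. We do not show that the confidence tends to exactly $1-\delta$, as \citet{wan2025} do for a known policy, and existing methods will usually give shorter intervals in that case. Sharp constants and misspecification in weaker norms than that of Corollary~\ref{cor-net} are left for future work, as is an implementation that avoids enumerating $\Pi$.

\appendix
\section{Proofs of the Main Results}

We repeatedly use the following consequence of Markov's inequality.
\begin{quote}
(M) A finite product of nonnegative adapted factors, each with conditional mean at most $1$, is at most $e^z$ with probability at least $1-e^{-z}$.
\end{quote}
Sums and products over $t$ run over one block. The symbol $\lesssim$ hides an absolute constant unless stated otherwise.

\subsection{Proof of Proposition \ref{pro}}\label{pf-pro}

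Within episode $t$, write $\ell_h=\ell_{t,h}=\prod_{i\le h}\pi_b(A_i)/\hat\pi(A_i)$. This is the ratio tracked for the true candidate. That candidate has positive posterior weight almost surely, so $\hat\pi>0$ wherever $\pi_b>0$. Hence $\ell_H=\drm P_t/\drm\hat P_t$, and $(\ell_h)$ is a $\hat P_t$-martingale with mean $1$. The product of the forecasts over the block equals the average of the $N$ candidate likelihoods. Therefore
\begin{equation}\label{regret1}
\prod_t\ell_{t,H}\le N .
\end{equation}
Define $D_t=\hat E_t[(1-\ell_H)^2/(1+\ell_H)]$.

\begin{lem}\label{lem-forecast}
(a) With probability at least $1-e^{-z}$, $\sum_tD_t\le2\log N+4z$.

(b) For any function $g$ of the episode with values in $[0,1]$, we have $E_tg\le3\hat E_tg+2D_t$ and $\hat E_tg\le3E_tg+2D_t$.

(c) The event $\Omega=\{\max_h\ell_h>2\}$ satisfies $P_t(\Omega)\le6D_t$.
\end{lem}

\begin{proof}
(a) Since $(1-\ell)^2/(1+\ell)\le2(1-\sqrt\ell)^2$,
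\[
E_t\ell_H^{-1/2}=\hat E_t\sqrt{\ell_H}=1-\tfrac12\hat E_t(1-\sqrt{\ell_H})^2\le e^{-D_t/4}.
\]
Apply (M) to the factors $\ell_{t,H}^{-1/2}e^{D_t/4}$ and use \eqref{regret1}.

(b) For $x,y\ge0$ not both zero, $x\le3y+2(x-y)^2/(x+y)$. Indeed, if $x>3y$ then $(x-y)/(x+y)>1/2$. Apply this to $(\ell_H,1)$ and to $(1,\ell_H)$, multiply by $g$, and integrate under $\hat P_t$.

(c) Stopping at the first $h$ with $\ell_h>2$ gives $P_t(\Omega)\ge2\hat P_t(\Omega)$. If $P_t(\Omega)>0$, Cauchy--Schwarz gives
\[
D_t\ge\frac{(P_t(\Omega)-\hat P_t(\Omega))^2}{P_t(\Omega)+\hat P_t(\Omega)}\ge\frac{P_t(\Omega)}6.\qedhere
\]
\end{proof}

Fix $\sigma$. Write $\psi=\psi_\sigma$ and $\Psi(\ell,x)=\sigma x+\psi(\ell,x)$.

\begin{lem}\label{lem-concave}
For $0<\theta\le1/300$, the function $f(\ell,x)=\ell^{1-30\theta}e^{\theta\Psi(\ell,x)}$ is concave on $[0,\infty)\times[0,1]$.
\end{lem}

\begin{proof}
By continuity, it suffices to consider $\ell>0$. Let dots denote derivatives along a straight line in the $(\ell,x)$-plane. Put
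\[
\alpha=\dot\ell/\ell,\qquad\beta=\phi\dot x,\qquad c=(1-\phi^2)/2,\qquad y=x\phi,\qquad\Ls g=2\alpha\dot g+\ddot g .
\]
Then $\Psi=\sigma(x+2y)-y^2-72\theta x^2$. Differentiating $\log f$ twice and using $\dot\alpha=-\alpha^2$ gives
\begin{equation}\label{fdd}
\frac{\ddot f}{\theta f}=-30\alpha^2+\Ls\Psi+\theta(\dot\Psi-30\alpha)^2 .
\end{equation}
From $\dot\phi=-c\alpha$ and $\ddot\phi=c(1-\phi)\alpha^2$ we get
\[
\dot y=\beta-cx\alpha,\qquad\Ls y=2(\phi-c)\alpha\dot x-c(1+\phi)x\alpha^2 .
\]
We have $|\phi|\le1$, $0\le c\le1/2$ and $1+2\phi-2c=\phi(2+\phi)$. Also $\phi-c=(1+\phi)^2/2-1\in[-1,1]$. Hence
\begin{align*}
|\Ls(x+2y)|&=\big|2(2+\phi)\alpha\beta-2c(1+\phi)x\alpha^2\big|\le6|\alpha\beta|+2\alpha^2,\\
\Ls(y^2)&=2(\beta-cx\alpha)^2+4x(\phi-c)\alpha\beta-2c(1+\phi)\phi x^2\alpha^2\ge2\beta^2-6|\alpha\beta|-2\alpha^2,\\
\Ls(x^2)&=2\dot x^2+4x\alpha\dot x\ge\dot x^2-4\alpha^2 .
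\end{align*}
Since $12|\alpha\beta|-2\beta^2\le18\alpha^2$, it follows that
\[
\Ls\Psi\le22\alpha^2+72\theta(4\alpha^2-\dot x^2).
\]
Next, $\dot\Psi=\sigma\dot x+2(\sigma-y)\dot y-144\theta x\dot x$ and $|\dot y|\le|\dot x|+|\alpha|/2$. Thus $|\dot\Psi|\le6|\dot x|+2|\alpha|$, and
\[
(\dot\Psi-30\alpha)^2\le72\dot x^2+2048\alpha^2 .
\]
The terms in $\dot x^2$ cancel, so the right side of \eqref{fdd} is at most $(-8+2336\,\theta)\alpha^2\le0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro}]
\emph{Step 1: transitions.} Fix $\ell$ and let $b=\phi(\ell)^2+72\theta\le5/4$. For $x\in[0,1]$ and either sign,
\[
(\partial_x\psi_\sigma)^2\le8b+8b^2\le20b=-10\,\partial_x^2\psi_\sigma .
\]
So $e^{\psi_\sigma/10}$ is concave in $x$, and the multiplier in \eqref{update} is at most
\[
1+\tfrac1{10}\,\partial_x\psi_\sigma(\ell_{j,h},m_h)\,(\bar m_{h+1}-m_h).
\]
By \eqref{def-m}, $m_h$ maximizes $x\mapsto\sum_{j,\sigma}K_{j,\sigma}\psi_\sigma(\ell_{j,h},x)$ over $[0,1]$. Since $\bar m_{h+1}\in[0,1]$, the first-order optimality condition shows that \eqref{update} cannot increase the sum of the table. Every entry of both tables therefore stays at most $2N$. Adding the logarithms of the two entries for the true candidate and the fixed sign gives
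\begin{equation}\label{regret2}
\sum_t\sum_{h=1}^H\big[\psi(\ell_h,\bar m_{h+1})-\psi(\ell_h,m_h)\big]\le20\log(2N).
\end{equation}

\emph{Step 2: actions.} Condition on everything before $A_h$ is drawn. The function $m_h(\cdot)$ is then fixed. Under $\hat\pi$, the pair $(\ell_h(a),m_h(a))$ has mean $(\ell_{h-1},\bar m_h)$. The actual action has density $\pi_b(a)=\hat\pi(a)\ell_h(a)/\ell_{h-1}$. So the factor
\[
(\ell_{h-1}/\ell_h)^{30\theta}\exp\big\{\theta[\Psi(\ell_h,m_h)-\Psi(\ell_{h-1},\bar m_h)]\big\}
\]
has conditional mean
\[
\frac{\int f(\ell_h(a),m_h(a))\,\hat\pi(a)\,\drm a}{f(\ell_{h-1},\bar m_h)}\le1,
\]
by Lemma~\ref{lem-concave} and Jensen's inequality. Apply (M) to all $nH$ factors and use \eqref{regret1}. With probability at least $1-e^{-z}$,
\begin{equation}\label{actions}
\sum_t\sum_{h=1}^H\big[\Psi(\ell_h,m_h)-\Psi(\ell_{h-1},\bar m_h)\big]\le30\log N+z/\theta .
\end{equation}

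\emph{Step 3: telescoping.} Add \eqref{regret2} and \eqref{actions}. Within each episode the terms in $\psi$ telescope, and the episode contributes
\[
\sigma(X_t-U_t)+\psi(\ell_H,X_t)-\psi(1,\bar m_1).
\]
Since $\phi(1)=0$, we have $\psi(1,\bar m_1)\le0$. Define
\[
Z_t=\sigma X_t\big(1+2\phi(\ell_H)\big)-X_t^2\phi(\ell_H)^2 .
\]
Then, on the event \eqref{actions},
\begin{equation}\label{track}
\sum_t(Z_t-\sigma U_t)\le72\theta\sum_tX_t^2+50\log(2N)+z/\theta .
\end{equation}

\emph{Step 4: conditional means.} We have
\[
\ell\big(1+2\phi(\ell)\big)=1-\frac{(1-\ell)^2}{1+\ell},\qquad\ell\,\phi(\ell)^2\le\frac{(1-\ell)^2}{1+\ell}.
\]
Since $E_tZ_t=\hat E_t[\ell_HZ_t]$, these give
\begin{equation}\label{bias}
\sigma\hat E_tX_t\le E_tZ_t+2D_t .
\end{equation}
Also $|Z_t|\le4X_t$. The inequality $e^{s-s^2}\le1+s$ for $s\ge-1/2$ gives $E_te^{-\theta Z_t-\theta^2Z_t^2}\le e^{-\theta E_tZ_t}$. By (M), with probability at least $1-e^{-z}$,
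\begin{equation}\label{bern}
\sum_t(E_tZ_t-Z_t)\le16\theta\sum_tX_t^2+z/\theta .
\end{equation}
Combine \eqref{track}, \eqref{bias}, \eqref{bern} and Lemma~\ref{lem-forecast}(a). With probability at least $1-3e^{-z}$,
\[
\sigma\sum_t(\hat E_tX_t-U_t)\le88\theta\sum_tX_t^2+50\log(2N)+4\log N+8z+2z/\theta .
\]
Since $8\le1/\theta$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm-valid}}\label{pf-valid}

On $\{u_h>0\}$, the weight $u_h$ is the likelihood ratio of $P_e$ to $\hat P_t$ up to action $h$. Hence, for any bounded $g$ determined before action $h+1$ (or by the whole episode, if $h=H$),
\begin{equation}\label{change}
\hat E_t[u_hg]=E_e[g\,\one\{u_h>0\}].
\end{equation}
Let $\rho_t=P_e(u_{t,H}=0)$.

\begin{lem}\label{lem-weights}
We have $\hat E_tk_H=\rho_t$. For every $\tau$, the variable $X_t$ of step (3) lies in $[0,1]$ and satisfies
\[
L(\tau)\le5B\,\hat E_tX_t\le L(\tau)+\rho_t .
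\]
Under \eqref{def-kv}, $\rho_t\le3\kappa+18BD_t$.
\end{lem}

\begin{proof}
By construction,
\begin{equation}\label{increment}
k_h-k_{h-1}=u_{h-1}\int\one\{u_h(a)=0\}\pi_e(a)\,\drm a\in[0,2B].
\end{equation}
If $k_{h-1}\le B$, then $u_h+k_h\le5B$. If $k_{h-1}>B$, then $u_h+k_h=u_{h-1}+k_{h-1}$. By induction $u_H+k_H\le5B$, so $X_t\in[0,1]$.

The process $u_h+k_h$ is a $\hat P_t$-martingale with mean $1$. By \eqref{change}, $\hat E_tk_H=\rho_t$ and
\[
5B\,\hat E_tX_t=P_e(T>\tau,\ u_H>0)+P_e(u_H=0).
\]
This lies between $L(\tau)$ and $L(\tau)+\rho_t$.

To bound $\rho_t$, let $k^\circ=\sum_h(k_h-k_{h-1})\one\{k_{h-1}\le B\}$. At most one nonzero increment is left out of this sum, and in that case $k^\circ>B$. So $k_H\le3k^\circ$. By \eqref{change} and \eqref{increment},
\[
\hat E_tk^\circ=\sum_hP_e\big(u_{h-1}>0,\ k_{h-1}\le B,\ u_h=0\big).
\]
These events are disjoint. Suppose that the $h$-th occurs and $\max_iw_i\le B$. Then $\pi_b$, and hence $\hat\pi$, is positive along the episode. The weight was therefore set to zero because $w_h\ell_h>2B$, which forces $\ell_h>2$. On $\{\max_iw_i\le B\}$ we have $\drm P_e\le B\,\drm P_t$. Thus $\hat E_tk^\circ\le\kappa+BP_t(\Omega)\le\kappa+6BD_t$ by Lemma~\ref{lem-forecast}(c).
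\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-valid}]
Condition on $\Fs_n$, which fixes $\mathcal G$. If no grid point has $L(\tau)>\epsilon$, there is nothing to prove. Otherwise let $\tau^\circ$ be the largest such point. If $L(\hat\tau)>\epsilon$, then $\hat\tau\le\tau^\circ$, and so $\bar L(\tau^\circ)\le\epsilon<L(\tau^\circ)$.

Apply Proposition~\ref{pro} at $\tau^\circ$ with $\sigma=1$ and $z=\log(3/\delta)$. With Lemma~\ref{lem-weights}, it gives
\[
\bar L(\tau^\circ)\ge\frac{5B}n\sum_{t>n}\hat E_tX_t\ge L(\tau^\circ)
\]
with probability at least $1-\delta$. Hence $\Pb[L(\hat\tau)>\epsilon]\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-tight}}\label{pf-tight}

\begin{proof}
\emph{Step 1: one threshold.} Fix $\tau\ge\tau^*$. Outside $\Omega$, we have $u_H\le2\min(w_H,B)$. Lemma~\ref{lem-forecast}(c) and \eqref{def-kv} therefore give
\[
E_t[u_H^2\one\{T_t>\tau\}]\le4v+24B^2D_t .
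\]
Lemma~\ref{lem-forecast}(b), applied to $k_H/(5B)$, gives $E_tk_H^2\le5B\,E_tk_H\le15B\rho_t+50B^2D_t$. With Lemma~\ref{lem-weights},
\begin{equation}\label{second}
E_tX_t^2\lesssim v/B^2+\kappa/B+D_t .
\end{equation}
Since $e^s\le1+2s$ on $[0,1]$, (M) shows that $\sum_tX_t^2\le2\sum_tE_tX_t^2+z$ with probability at least $1-e^{-z}$. Intersect this event with those of Lemma~\ref{lem-forecast}(a) and of Proposition~\ref{pro} with $\sigma=-1$. The intersection has probability at least $1-5e^{-z}$ given $\Fs_n$. On it,
\begin{align*}
\bar L(\tau)-L(\tau)&\le\frac1n\sum_t\rho_t+\frac{5B}n\Big[176\theta\sum_tX_t^2+108\log(2N)+\frac{3z+3\log(3/\delta)}\theta\Big]\\
&\le C_1\Big(r+\frac z{\lambda n}\Big)
\end{align*}
for an absolute $C_1$. The last line uses Lemma~\ref{lem-weights}, \eqref{second} and $\theta=\lambda B\le1$. Put $\gamma=\lambda n/(2C_1)$. If $\epsilon-L(\tau)\ge2C_1r$, the choice $z=\gamma(\epsilon-L(\tau))$ gives
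\begin{equation}\label{fail}
\Pb[\bar L(\tau)>\epsilon\mid\Fs_n]\le5e^{-\gamma(\epsilon-L(\tau))}.
\end{equation}

\emph{Step 2: the intensity of the grid.} Let $g:\Rb\to[0,1]$ be measurable. By \eqref{change}, $\hat E_t[u_Hg(T)]$ lies between $E_eg(T)-\rho_t$ and $E_eg(T)$. Apply Lemma~\ref{lem-forecast}(b) to $u_Hg(T)/(2B)$ and use Lemma~\ref{lem-weights}. This gives
\begin{equation}\label{intensity}
\tfrac13\big(E_eg(T)-3\kappa-22BD_t\big)\le E_t[u_Hg(T_t)]\le3E_eg(T)+4BD_t .
\end{equation}
Because $L$ is continuous, $L(T)$ is uniform on $[0,1]$ under $P_e$. For the next two steps, fix $x\ge\max(2C_1,88)\,r$ with $2x<\epsilon$.

\emph{Step 3: all grid points with $L\le\epsilon-x$ pass.} Let
\[
g(\tau)=e^{-\gamma(\epsilon-x-L(\tau))}\,\one\{L(\tau)\le\epsilon-x\}.
\]
Then $E_eg(T)\le1/\gamma$. Integrating the tail in Lemma~\ref{lem-forecast}(a) gives $\Eb\sum_{t\le n}D_t\le2\log N+4$. By \eqref{fail}, a union bound and \eqref{intensity}, the probability that some such grid point has $\bar L>\epsilon$ is at most
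\[
5e^{-\gamma x}\,\lambda\,\Eb\sum_{t\le n}u_{t,H}\,g(T_t)\le5e^{-\gamma x}\big[6C_1+4\lambda B(2\log N+4)\big].
\]
Since $\lambda B\log N\le\lambda nr\le\gamma x$, this is $\lesssim(1+\gamma x)e^{-\gamma x}\lesssim e^{-\gamma x/2}$.

\emph{Step 4: some grid point has $\epsilon-2x\le L\le\epsilon-x$.} Let $J_t$ indicate that episode $t$ contributes such a point, and put $z=\lambda nx/12$. On the event of Lemma~\ref{lem-forecast}(a) for the first block, \eqref{intensity} gives
\[
\sum_{t\le n}\Eb[J_t\mid\Fs_{t-1}]\ge\tfrac13\big(\lambda nx-44\lambda nr-88\theta z\big)\ge\tfrac13(6z-z)>z .
\]
The factors $(1-J_t)\exp(\Eb[J_t\mid\Fs_{t-1}])$ have conditional mean at most $1$. By (M), the probability that all $J_t$ vanish is at most $2e^{-\lambda nx/12}$.

\emph{Step 5: conclusion.} On the events of Steps 3 and 4, $\hat\tau$ is at most the point found in Step 4, so $L(\hat\tau)\ge\epsilon-2x$. Hence there is an absolute $C_2$ such that
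\[
\Pb[L(\hat\tau)<\epsilon-2x]\le C_2e^{-\lambda nx/C_2}\qquad\text{for all }x\ge C_2r,
\]
the case $2x\ge\epsilon$ being trivial. Since $\lambda nr\ge\log3>1$, taking $2x=C(r+z/(\lambda n))$ with $C$ large makes the right side at most $e^{-z}$, for every $z>0$. Setting $z=\log(1/\delta)$ and substituting $\lambda$ gives \eqref{window}.
\end{proof}

\subsection{Proof of Corollary \ref{cor-net}}\label{pf-net}

\begin{proof}
Continue to define $\ell_h$ through the true $\pi_b$. The assumption $\pi_b\in\Pi$ was used only for the positivity of $\hat\pi$, for \eqref{regret1}, and for \eqref{regret2}. Positivity persists because $\pi_b$ and $\pi_j$ have the same support. Comparison with $\pi_j$ gives \eqref{regret1} with right side $Ne^{nH\zeta}$.

The bound \eqref{regret2} holds for the ratios $\ell_{j,h}$, and $|\log\ell_h-\log\ell_{j,h}|\le H\zeta$. Moreover $|\drm\phi/\drm\log\ell|\le1/2$ and $|\partial\psi/\partial\phi|\le4$. Replacing $\ell_{j,h}$ by $\ell_h$ therefore changes the left side of \eqref{regret2} by at most $4nH^2\zeta$. So both bounds hold with $N$ replaced by $Ne^{nH^2\zeta}$.
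\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}\label{pf-lower}

\begin{proof}
\emph{Construction.} The context is $S=(I,\xi_1,\dots,\xi_{N-1})$, where $I\sim\mathrm{Bernoulli}(2q)$ and the $\xi_j$ are uniform signs, all independent. The actions are $0$ and $1$, and the target always plays $1$. Put
\[
p_0=\frac4{3B},\qquad\eta=\min\Big\{\frac14,\sqrt{\frac{B\log N}{22qn}}\Big\}.
\]
When $I=0$, every candidate plays $1$. When $I=1$, set
\[
\pi_0(1\mid S)=p_0,\qquad\pi_j(1\mid S)=p_0(1+\eta\xi_j)\quad(1\le j\le N-1).
\]
These probabilities lie in $[1/B,5/6]$, so all weights are at most $B$.

After action $0$, the reward is uniform on $(0,1)$. After action $1$, it is uniform on $(1,2)$ with probability $\mu(S)$, and uniform on $(0,1)$ otherwise. When $I=0$, we always take $\mu=(\epsilon-q)/(1-2q)$. Then
\[
L(1)=\epsilon-q+2q\,\Eb[\mu(S)\mid I=1].
\]
For $|s|\le1/4$, let $Q_s$ be the law of the sample under $\pi_0$ with $\mu=(1-s)/2$ on $\{I=1\}$. In this instance $L(1)=\epsilon-qs$. Let $F=\{\hat\tau\le1\}$. Validity implies that $F$ has probability at most $\delta$ in every instance with $L(1)>\epsilon$. Moreover, by monotonicity of $L$,
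\begin{equation}\label{reduce}
Q_s(F)\le\tfrac12\quad\Longrightarrow\quad Q_s\big(\epsilon-L(\hat\tau)\ge qs\big)\ge\tfrac12 .
\end{equation}

\emph{The first term.} Take $s=\min\{1/4,\frac17\sqrt{B\log(1/\delta)/(qn)}\}$. Then $Q_{-s}(F)\le\delta$, and
\[
\mathrm{KL}(Q_s\|Q_{-s})=2nqp_0\,s\log\frac{1+s}{1-s}\le\frac{8nqs^2}B<\frac16\log\frac1\delta .
\]
If $Q_s(F)>1/2$, data processing would give
\[
\mathrm{KL}(Q_s\|Q_{-s})\ge\frac12\log\frac1\delta-\log2\ge\frac16\log\frac1\delta,
\]
because $\delta\le1/8$. Hence \eqref{reduce} applies, with $qs=\min\{q/4,\frac17\sqrt{Bq\log(1/\delta)/n}\}$.

\emph{The second term.} Let $N\ge2$, $s=\eta^2/2$ and $\mu_0=(1-s)/2$. For $j\ge1$, let $Q^{(j)}$ be the law of the sample under $\pi_j$ with $\mu=\mu_0/(1+\eta\xi_j)$ on $\{I=1\}$. In this instance
\[
L(1)=\epsilon-q+q\,\frac{1-\eta^2/2}{1-\eta^2}>\epsilon,
\]
so $Q^{(j)}(F)\le\delta$. The likelihood ratio of one observation under $Q^{(j)}$ to $Q_s$ is $1+\eta\xi_jG$, where
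\[
G=I\left(\frac{\one\{A=1,\ R<1\}}{1-\mu_0}-\frac{p_0\one\{A=0\}}{1-p_0}\right).
\]
Under $Q_s$, the variable $G$ is independent of the signs, and
\[
\Eb G^2=2q\Big(\frac{p_0}{1-\mu_0}+\frac{p_0^2}{1-p_0}\Big)\le8qp_0\le\frac{11q}B .
\]
The likelihood ratios for different $j$ are thus uncorrelated. The average $\bar Q$ of the $Q^{(j)}$ satisfies
\[
\chi^2(\bar Q\|Q_s)=\frac{(1+\eta^2\Eb G^2)^n-1}{N-1}\le\frac{\sqrt N-1}{N-1}\le\frac12 .
\]
Therefore $Q_s(F)\le\delta+\frac12\sqrt{1/2}<1/2$. So \eqref{reduce} applies, with $qs=\min\{q/32,B\log N/(44n)\}$.

The larger of the two values of $qs$ is at least the bound in the theorem. For $N=1$, the first value suffices.
\end{proof}

\subsection{Proof of Corollary \ref{cor-minimax}}\label{pf-minimax}

\begin{proof}
We use Theorem~\ref{thm-lower} with $2n$ observations. It extends to any $H$ by appending uninformative steps in which all policies take the same action.

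(i) For the lower bound, take $q=\epsilon$. For the upper bound, use Theorem~\ref{thm-valid} and \eqref{window} with $v=B\epsilon$ and $\kappa=0$. If $B\log(1/\delta)/n\le\epsilon$, this term is absorbed by the square root. Otherwise the minimum in the statement equals $\epsilon$, which $\hat\tau=\infty$ attains.

(ii) Here constants may depend on $\epsilon,\delta,p,M$. Put $s=\log(2N)/n\le1$. The condition implies that $(w_h)$ is a $P_t$-martingale with $E_tw_H^p\le M$. Stopping it when it first exceeds $B$ gives $P_e(\max_hw_h>B)\le MB^{1-p}$. So \eqref{def-kv} holds with $\kappa=MB^{1-p}$ and $v=MB^{\max(2-p,0)}$.

Choose $B=s^{-1/p}$, so that $Bs=B^{1-p}=s^{1-1/p}$. The square root in \eqref{window} is $\lesssim n^{-1/2}$ if $p\ge2$. If $p<2$, it is $\lesssim\sqrt{B^{1-p}\cdot Bs}=s^{1-1/p}$. This proves the upper bound.

The instances of Theorem~\ref{thm-lower} satisfy $E_ew^{p-1}\le1+2qB^{p-1}$. Let $q_0=\min\{\epsilon,(M-1)2^{-p}\}$. Both
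\[
(B,q)=(2,q_0)\qquad\text{and}\qquad(B,q)=\big(2s^{-1/p},\ q_0s^{1-1/p}\big)
\]
then meet the moment condition. The first choice gives $\mathcal E\gtrsim n^{-1/2}$. For the second, $Bs\ge q$. Thus $B\log N/n\ge q/2$ if $N\ge2$, and $\sqrt{Bq/n}\ge q$ if $N=1$. In either case $\mathcal E\gtrsim q\gtrsim s^{1-1/p}$.
\end{proof}

\end{document}
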